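\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\title{Accessibility indices under the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to Csat\'o (2015), anonymity, independence of distance distribution and dominance preservation characterize the ranking by distance sum. We study networks with $n\ge4$ nodes and positive distances obeying the triangle inequality. On those where the largest distance is at most $R$ times the smallest, the statement is shown to hold if and only if $R\le2$. Distance sum is then characterized on all networks by equal treatment, independence of distance distribution, positive responsiveness and continuity, as well as by two further systems of independent axioms.

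Generalized distance sum is proved to preserve dominance on every network if its parameter is at most $4/(5n)$, and $4/5$ cannot be replaced by a larger constant. We also answer Csat\'o's question on its positive responsiveness. For both properties, the threshold of the parameter is $4/(5n)+O(n^{-2})$.

\medskip
\noindent\textbf{JEL classification number}: D71, D85

\noindent\textbf{AMS classification number}: 15A06, 91B14, 91D30
\end{abstract}

\section{Introduction}

Subsection~\ref{S11} explains the problem, Subsection~\ref{S12} recalls related work, and Subsection~\ref{S13} lists the results.

\subsection{Motivation}\label{S11}

The simplest way to compare two locations in a transportation network is to add up their distances to all other locations. \citet[Theorem~1]{Csato2015} justifies this practice by three axioms: anonymity ($ANO$), independence of distance distribution ($IDD$) and dominance preservation ($DP$). The proof rearranges the distances of one node until they can be compared, entry by entry, with those of another. The model, however, requires the triangle inequality, and the rearranged matrix may violate it. So one has to ask where the characterization is valid, and what takes its place elsewhere.

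The same paper introduces generalized distance sum, an index with a parameter $\alpha$. Its Theorem~2 gives a sufficient condition for $DP$, which can be checked only after the index has been computed. It leaves open when the index is positively responsive to distances ($PRD$). Here the triangle inequality turns out to be helpful, because it leads to bounds that depend on the number of nodes alone.

\subsection{Some related results}\label{S12}

Distance sum induces the same ranking as closeness centrality. \citet{SkibskiSosnowska2018} axiomatize distance-based centralities. \citet{Skibski2023} singles out the closeness ranking among regular distance-based centralities by a Condorcet property. These results concern unweighted graphs, and indices that depend only on a node's own distances. Neither restriction is made here.

Rankings by sums have also been characterized for weighted digraphs. \citet{Bouyssou1992} treats net flow, combining symmetry and monotonicity with invariance under changes that preserve the scores. We follow this general pattern. Outflow is treated by \citet{BrinkGilles2009}. In both models, the weights of different links can be varied independently.

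Monotonicity is delicate in undirected networks: \citet{BoldiFuriaVigna2023} show that most classical centralities fail rank monotonicity when an edge is added. The idea of securing monotonicity by bounding a parameter appears in the study of the generalized row sum by \citet{Chebotarev1994}. We know of no later work on the two theorems of \citet{Csato2015}.

\subsection{Aims and tools}\label{S13}

Throughout the paper there are $n\ge4$ nodes, and distinct nodes are at a positive distance.

The first aim is to extend the characterization to all networks. Theorem~\ref{T1} shows that the original axioms suffice on the networks with distance ratio at most $R$ exactly when $R\le2$. In particular, Theorem~1 of \citet{Csato2015} is false on its stated domain. By Theorem~\ref{T2}, for $n\ge5$ it remains false after adding continuity and strengthening $IDD$. Some other axiom must therefore be added or substituted. Theorem~\ref{T3} does this in three ways, and each of them needs only a weak form of anonymity.

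The second aim is to find the admissible parameters of generalized distance sum. Theorem~\ref{T4} weakens the known condition for $DP$ on a given network, within the parameter range of \citet[Proposition~2]{Csato2015}. Theorem~\ref{T5} proves $DP$ on all networks for $\alpha\le4/(5n)$, whereas the known condition can break down at about $1/(2n)$. Theorem~\ref{T6} gives sufficient conditions for $PRD$. The constant $4/5$ is optimal for both axioms.

Section~\ref{S2} deals with distance sum, and Section~\ref{S3} with its generalization. Section~\ref{S4} states what remains open.

\section{Characterizations of distance sum}\label{S2}

In this section the limits of the original axioms are identified first, and then removed.

\subsection{The model}

\begin{definition}
\emph{Transportation network}: A network on $N=\{1,\dots,n\}$ is a symmetric matrix $D=(d_{ij})$ with zero diagonal and positive off-diagonal entries that satisfies the triangle inequality.\footnote{~The counterexamples in Theorems~\ref{T1} and \ref{T2} also work if zero distances are admitted.} It is \emph{strict} if $d_{ij}<d_{ik}+d_{kj}$ for all distinct $i,j,k$. It is a \emph{star} if there are radii $r_i\ge0$ with $d_{ij}=r_i+r_j$ for all $i\ne j$.
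\end{definition}

\begin{notation}
$\mathcal N^n$ is the set of networks. For $R>1$, $\mathcal N^n_R$ consists of those with $\max_{i\ne j}d_{ij}\le R\min_{i\ne j}d_{ij}$. The \emph{distance sum} of node $i$ is $s_i=\sum_kd_{ik}$, and $T=\sum_is_i$.
\end{notation}

\begin{definition}
\emph{Accessibility index}: An index is a map $f$ from a class of networks to $\mathbb R^n$, with smaller values being better. We write $f\approx\mathbf s$ if $f_i(D)\le f_j(D)\Leftrightarrow s_i(D)\le s_j(D)$ for all $i,j$ and all $D$ in the class.
\end{definition}

Nodes $i\neq j$ are \emph{twins} if $d_{ik}=d_{jk}$ for all $k\notin\{i,j\}$. Node $i$ \emph{dominates} $j$ if they are not twins and $d_{ik}\le d_{jk}$ for all $k\notin\{i,j\}$. A \emph{transfer at $i$ avoiding $j$} adds some amount to $d_{ik}$ and subtracts it from $d_{i\ell}$, where $i,j,k,\ell$ are distinct. Matrices are always modified symmetrically.

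\subsection{The range of the original axioms}

The following properties are due to \citet{Csato2015}, apart from $ET$, which is a consequence of $ANO$. Each applies only if all matrices involved belong to the domain of $f$.

\begin{definition}
\emph{Anonymity} ($ANO$): relabelling the nodes permutes the values of $f$ accordingly. \emph{Equal treatment} ($ET$): twins have equal values.
\end{definition}

\begin{definition}
\emph{Independence of distance distribution} ($IDD$): if $f_i(D)\le f_j(D)$ and $D'$ arises from $D$ by a transfer at $i$ avoiding $j$, then $f_i(D')\le f_j(D')$.
\end{definition}

\begin{definition}
\emph{Dominance preservation} ($DP$): if $i$ dominates $j$, then $f_i<f_j$.
\end{definition}

\begin{definition}
\emph{Positive responsiveness to distances} ($PRD$): if $i,j,k$ are distinct, $f_i(D)\le f_j(D)$ and $D'$ arises from $D$ by increasing $d_{jk}$, then $f_i(D')<f_j(D')$.
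\end{definition}

\begin{remark}\label{R1}
Every transfer can be undone by a transfer. Under $IDD$, a transfer at $j$ avoiding $i$ thus preserves both $f_j\le f_i$ and its negation $f_i<f_j$.
\end{remark}

The triangle inequality may rule out every transfer relevant to a pair of nodes.

\begin{definition}
\emph{Polar pair}: The pair $\{i,j\}$ is polar in $D$ if $d_{ik}+d_{kj}=d_{ij}$ and $s_k<\min\{s_i,s_j\}$ for all $k\notin\{i,j\}$, and $d_{ik}-d_{jk}$ takes both signs on these nodes.
\end{definition}

A polar pair occupies the last two places by distance sum. Hence it is unique, and its members can be ordered at will without affecting other comparisons.

\begin{lemma}\label{L1}
An index that compares all non-polar pairs as distance sum does satisfies $ET$, $IDD$ and $DP$. If, in addition, $s_i<s_j$ always implies $f_i<f_j$, then it satisfies $PRD$.
\end{lemma}

\begin{proof}
The members of a polar pair are not twins, and neither dominates the other. This gives $ET$ and $DP$. If $\{i,j\}$ is polar, a nonzero transfer at $i$ avoiding $j$ lowers some $d_{i\ell}$ and violates $d_{ij}\le d_{i\ell}+d_{\ell j}$. So in any instance of $IDD$ with $D'\neq D$, the pair is polar in neither network. As $s_i$ and $s_j$ do not change, $IDD$ holds. Under the additional assumption, $f_i\le f_j$ implies $s_i\le s_j$. Increasing $d_{jk}$ then gives $s_i<s_j$, and so $f_i<f_j$.
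\end{proof}

\begin{example}\label{E1}
Take $0<\eta\le1/4$ and numbers $e_3,\dots,e_n\in[-2,2]$ among which both signs occur. For distinct $k,\ell\ge3$, let
\[
d_{12}=2+4\eta,\qquad d_{1k}=1+(2+e_k)\eta,\qquad d_{2k}=1+(2-e_k)\eta,\qquad d_{k\ell}=1.
\]
All distances but $d_{12}$ lie in $[1,2]$, and $d_{12}=d_{1k}+d_{2k}$. Thus $D\in\mathcal N^n_{2+4\eta}$. Since $s_k=d_{12}+n-3$ and $s_1,s_2\ge d_{12}+n-2$, the pair $\{1,2\}$ is polar. Moreover, $s_1-s_2=2\eta\sum_ke_k$.
\end{example}

\begin{theorem}\label{T1}
Let $n\ge4$. If $R\le2$, every index on $\mathcal N^n_R$ with $ET$, $IDD$ and $DP$ satisfies $f\approx\mathbf s$. If $R>2$, there is an index on $\mathcal N^n$ with $ANO$, $IDD$ and $DP$ for which $f\approx\mathbf s$ fails on $\mathcal N^n_R$.
\end{theorem}

\begin{proof}
For $R\le2$ we use the rearrangement idea of \citet{Csato2015}, with transfers chosen to stay in the domain. Let $s_i\le s_j$. As long as $d_{jk}<d_{ik}$ for some $k\notin\{i,j\}$, there is an $\ell\notin\{i,j\}$ with $d_{j\ell}>d_{i\ell}$. Move $\min\{d_{ik}-d_{jk},\,d_{j\ell}-d_{i\ell}\}$ from $d_{j\ell}$ to $d_{jk}$. All distances stay between the original minimum and maximum. As $R\le2$, the triangle inequality holds and the matrix stays in $\mathcal N^n_R$. Each step equalizes a further pair of entries, so the process stops.

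If $s_i<s_j$, then $i$ dominates $j$ at the end, and $f_i(D)<f_j(D)$ by $DP$ and Remark~\ref{R1}. If $s_i=s_j$, they are twins at the end, and $f_j(D)\le f_i(D)$ by $ET$ and Remark~\ref{R1}. Exchanging the roles of $i$ and $j$ gives equality.

For $R>2$, let $f$ be distance sum with the two values of a polar pair exchanged. It is anonymous, and Lemma~\ref{L1} applies. It reverses a strict comparison in Example~\ref{E1} if $2+4\eta\le R$ and $\sum_ke_k\ne0$.
\end{proof}

This counterexample is discontinuous, and it differs from distance sum only where some triangle inequality is tight. The next result shows that neither feature is essential.

\begin{theorem}\label{T2}
Let $n\ge5$ and $1<\kappa<(n-2)/2$. There is a continuous index on $\mathcal N^n$ with $ANO$ and $DP$ such that:
\begin{enumerate}
\item the sign of $f_i-f_j$ depends only on $s_i$, $s_j$, $d_{ij}$ and the distances among the other nodes, so $IDD$ holds;
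\item for some $i,j$ we have $f_j<f_i$ and $s_j>\kappa s_i$ on a nonempty open set of networks.
\end{enumerate}
\end{theorem}

\begin{proof}
We work with all nonzero pseudometrics, that is, zero distances are allowed. Let the \emph{profile} $\pi_{ij}(D)$ be the vector of the data listed in the first statement. It determines $T=2(s_i+s_j-d_{ij})+\sum_{k,\ell\notin\{i,j\}}d_{k\ell}$. Call the ordered pair $(i,j)$ \emph{separated} if
\begin{itemize}
\item $s_j-s_i>(\max_ks_k-\min_ks_k)/2$;
\item $s_k<s_i$ or $s_k>s_j$ for every $k\notin\{i,j\}$;
\item $d_{jk}<d_{ik}$ for some $k\notin\{i,j\}$.
\end{itemize}
These conditions are open and scale invariant. By the first two, at most one pair is separated. The pseudometrics with $T=1$ in which $(i,j)$ is not separated form a nonempty compact set $K_{ij}$. Let $h_{ij}(D)$ be the Euclidean distance of $\pi_{ij}(D)/T$ from $\pi_{ij}(K_{ij})$. It is continuous, depends only on the profile, and is positive only if $(i,j)$ is separated.

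\emph{Step 1: $h_{ij}$ is positive somewhere.}
Let $p=n-3\ge2$ and $L\ge13$. Define $D^*$ by placing the nodes on a line: $i$ at $-1$, $p$ nodes at $0$, $j$ at $L$, and $k$ at $L+2$. Then $s_i=2L+p+4$ and $s_j=(p+1)L+3$. Choose $L$ so large that $s_j>\kappa s_i$.

Consider any pseudometric with the profile $\pi_{ij}(D^*)$. The $p$ central nodes $c$ still coincide, so for some $t,v$,
\[
d_{ic}=1+t,\qquad d_{ik}=L+3-pt,\qquad d_{jc}=L-v,\qquad d_{jk}=2+pv.
\]
The inequalities $d_{jc}+d_{jk}\ge L+2$, $d_{ic}+d_{jc}\ge L+1$ and $d_{ic}+d_{ik}\ge L+2$ give $0\le v\le t\le2/(p-1)$. In particular $t\le2$ and $pt\le4$. Therefore
\begin{align*}
s_i-s_c&=p+1-(t-v)\in(0,p+1], & s_j-s_i&=(p-1)L-p-1>3(p+1),\\
s_k-s_j&=2p+2-p(t-v)\in(0,2p+2], & d_{ik}-d_{jk}&=L+1-p(t+v)>0.
\end{align*}
So $(i,j)$ is separated in every pseudometric with this profile. By compactness, $h^*=h_{ij}(D^*)>0$.

\emph{Step 2: the index.}
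Put $\theta_{k\ell}=\min\{1,(h_{k\ell}+h_{\ell k})/h^*\}$ and
\[
f_k=s_k+\sum_{\ell\ne k}\theta_{k\ell}(s_\ell-s_k).
\]
This index is continuous and anonymous. Only the members of a separated pair are moved. They stay in the interval between their distance sums, which contains the distance sum of no other node. Hence, for every pair, $f_k-f_\ell$ has the sign of $(1-2\theta_{k\ell})(s_k-s_\ell)$. This proves the first statement. If $k$ dominates $\ell$, then neither $(k,\ell)$ nor $(\ell,k)$ is separated, so $\theta_{k\ell}=0$ and $DP$ holds.

Finally, $\theta_{ij}>1/2$ and $s_j>\kappa s_i$ in a neighbourhood of $D^*$. This neighbourhood contains strict networks, obtained by adding a small constant to all distances.
\end{proof}

\subsection{Axioms and characterization on all networks}

Three further properties will be used, one at a time.

\begin{definition}
\emph{Continuity} ($CON$): $f$ is continuous on $\mathcal N^n$.
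\end{definition}

\begin{definition}
\emph{Independence of fixed costs} ($IFC$): adding the same positive number to all $d_{ij}$, $i\neq j$, does not change the ranking.
\end{definition}

\begin{definition}
\emph{Sum invariance} ($SI$): two networks with the same vector of distance sums have the same ranking.
\end{definition}

Property $IFC$ says that a boarding time common to all trips is irrelevant. Property $SI$ is mentioned by \citet{Csato2015} as a consequence of $IDD$. Theorems~\ref{T1} and \ref{T3} together show that it is not one.

\begin{theorem}\label{T3}
Let $n\ge4$. For an index $f$ on $\mathcal N^n$, each of the following implies $f\approx\mathbf s$:
\begin{enumerate}
\item[(a)] $ET$, $IDD$, $PRD$ and $CON$;
\item[(b)] $ET$, $IDD$, $DP$ and $IFC$;
\item[(c)] $SI$, together with $ET$ and $DP$ required on stars only.
\end{enumerate}
Distance sum satisfies all of these axioms.
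\end{theorem}

\begin{proof}
The last assertion is immediate.

(a) \emph{Step 1: if $D$ is strict and $s_i<s_j$, then $f_i<f_j$.}
Let $D_0$ be the average of $D$ and the network obtained from it by exchanging the labels $i$ and $j$. Then $i$ and $j$ are twins in $D_0$, so $f_i(D_0)=f_j(D_0)$. Strict networks form an open convex set, which therefore contains a uniform neighbourhood of the segment from $D_0$ to $D$.

Cut the segment into $m$ equal pieces. Along each piece, $d_{ik}$ falls and $d_{jk}$ rises by $v_k=(d_{jk}-d_{ik})/(2m)$ for $k\notin\{i,j\}$, where $v_k$ is computed in $D$ and may be negative. Nothing else changes. Put $\varepsilon=\sum_kv_k=(s_j-s_i)/(2m)>0$. Fix $\ell\notin\{i,j\}$, and let $\mathbf w$ be $\mathbf v$ with its $\ell$th entry reduced by $\varepsilon$. As $\sum_kw_k=0$, the vector $\pm\mathbf w$ can be added to the distances of a node by finitely many transfers that move every entry monotonically.

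Suppose that $f_i\le f_j$ at the start of a piece, and traverse the piece in four stages.
\begin{itemize}
\item Subtract $\mathbf w$ from the distances of $i$. By $IDD$, still $f_i\le f_j$.
\item Increase $d_{j\ell}$ by $\varepsilon$. By $PRD$, now $f_i<f_j$.
\item Add $\mathbf w$ to the distances of $j$. By Remark~\ref{R1}, still $f_i<f_j$.
\item Decrease $d_{i\ell}$ by $\varepsilon$. If $f_j\le f_i$ held afterwards, restoring $d_{i\ell}$ would give $f_j<f_i$ by $PRD$. So still $f_i<f_j$.
\end{itemize}
All intermediate matrices are within $3\sum_k|v_k|$ of the segment in each entry, so they are networks if $m$ is large. Induction over the pieces proves the claim.

\emph{Step 2: in any network, $s_i\le s_j$ implies $f_i\le f_j$.}
Add to $D$ the star with radius $2\varepsilon$ at $j$ and $\varepsilon$ elsewhere. The result is strict and has $s_i<s_j$. Apply Step~1, let $\varepsilon\to0$ and use $CON$.

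\emph{Step 3: in any network, $s_i<s_j$ implies $f_i<f_j$.}
The set $W=\{k\notin\{i,j\}:d_{ik}<d_{jk}\}$ is nonempty. Choose $k\in W$ nearest to $i$. We claim that $d_{ik}<d_{ih}+d_{hk}$ for all $h\notin\{i,k\}$. For $h=j$ this follows from $d_{ik}<d_{jk}$. For another $h$, equality would give $d_{ih}<d_{ik}$ and
\[
d_{jh}\ge d_{jk}-d_{hk}>d_{ik}-d_{hk}=d_{ih},
\]
contrary to the choice of $k$. Hence $d_{ik}$ can be increased slightly, producing a network $D'$ in which still $s_i<s_j$. If $f_j(D)\le f_i(D)$, then $f_j(D')<f_i(D')$ by $PRD$, which contradicts Step~2.

(b) Adding the largest distance of $D$ to every distance gives a network in $\mathcal N^n_2$. Neither the ranking by $f$ nor that by $\mathbf s$ changes, so Theorem~\ref{T1} applies.

(c) Summing $d_{k\ell}\le d_{ki}+d_{i\ell}$ over all pairs $k<\ell$ gives $T/2\le(n-1)s_i$. Thus
\[
r_i=\frac1{n-2}\left(s_i-\frac{T}{2(n-1)}\right)\ge0 ,
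\]
with equality only if all the summed inequalities are tight. If $r_i=r_j=0$ for $i\neq j$, a third node $k$ has $d_{jk}=d_{ij}+d_{ik}$ and $d_{ik}=d_{ij}+d_{jk}$, which is impossible. So these radii define a star in $\mathcal N^n$. As $\sum_kr_k=T/(2(n-1))$, its distance sums are $(n-2)r_i+\sum_kr_k=s_i$. In this star, $i$ and $j$ are twins if $s_i=s_j$, and $i$ dominates $j$ if $s_i<s_j$. Hence $f$ ranks the star by distance sum, and $SI$ carries this over to $D$.
\end{proof}

\begin{proposition}
In each of the three systems of Theorem~\ref{T3}, no axiom can be omitted.
\end{proposition}

\begin{proof}
Each index below meets the remaining axioms, but not $f\approx\mathbf s$.
\begin{itemize}
\item Without $ET$: for (a), take $f_i=s_i+i$. For (b) and (c), rank by distance sum and break ties by the labels.
\item Without $PRD$ or $DP$: take $f_i=-s_i$.
\item Without $IDD$ or $SI$: take $f_i=\sum_{k\ne i}\exp(d_{ik})$. If all distances are equal, a small transfer at $i$ avoiding $j$ breaks the tie of $i$ and $j$.
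\item Without $CON$ or $IFC$: rank by distance sum, and break the tie of a polar pair by the labels. Use Lemma~\ref{L1}, and Example~\ref{E1} with $\sum_ke_k=0$.
\end{itemize}
The second and third indices are taken from \citet{Csato2015}.
\end{proof}

\begin{remark}
By Theorem~\ref{T2}, $PRD$ cannot be replaced by $DP$ in (a) if $n\ge5$. For such $n$, continuity is needed even under $ANO$, contrary to \citet[Remark~9]{Csato2015}. To see this, break the tie of a polar pair by $\sum_kd_{ik}^3$, and take $(e_3,\dots,e_n)=(2,-1,-1,0,\dots,0)$ in Example~\ref{E1}.
\end{remark}

\section{Generalized distance sum}\label{S3}

This section determines how large the parameter can be before $DP$ or $PRD$ is lost.

\subsection{The index and its basic properties}

\begin{notation}
Let $p_{ik}=d_{ik}/s_i$, $c_i=\sum_kp_{ki}$ and $\rho=\max_is_i/\min_is_i$. The matrix $A$ has off-diagonal entries $p_{ik}$ and diagonal entries $-c_i$. For a vector $\mathbf z$, write $\bar z_i=\sum_kp_{ik}z_k$ and $\|\mathbf z\|=\max_i|z_i|$.
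\end{notation}

\begin{definition}
\emph{Generalized distance sum} \citep{Csato2015}: For $\alpha>0$, it is the solution $\mathbf x$ of $(I+\alpha A)\mathbf x=\mathbf s$, where $I$ is the identity matrix. With $\mathbf u=\alpha\mathbf x$, the system reads
\begin{equation}\label{sys}
(1-\alpha c_i)x_i=s_i-\bar u_i\qquad(i\in N).
\end{equation}
\end{definition}

Note that $\bar u_i$ is a weighted average of the $u_k$, and $\sum_ic_i=n$. Summing $d_{k\ell}\le d_{ki}+d_{i\ell}$ over $\ell\notin\{i,k\}$ gives the first of the inequalities
\begin{equation}\label{basic}
\frac{s_k}{s_i}\le1+(n-2)p_{ik},\qquad c_i\le\frac{s_i}{\min_ks_k}\le\rho\le n-1,
\end{equation}
and the others follow from it and from the definitions. Rescaling $D$ rescales $\mathbf x$, so we may assume $\min_is_i=1$ when convenient.

\begin{lemma}\label{L2}
If $\alpha(\rho+1)<1$, then $I+\alpha A$ is invertible, and $(I+\alpha A)\mathbf z=\mathbf b$ implies $\|\mathbf z\|\le\|\mathbf b\|/(1-\alpha(\rho+1))$. Furthermore, if $\min_is_i=1$, then for all $i\in N$:
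\begin{enumerate}
\item $0\le u_i\le\alpha\rho/(1-\alpha\rho)$ if $\alpha<1/(2\rho)$;
\item $-y\le u_i\le4$ if $\alpha\le4/(5n)$, where $y=\min\{1/6,\,3/(n+8)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is the standard estimate for diagonally dominant matrices: if $|z_i|=\|\mathbf z\|$, then $|b_i|\ge(1-\alpha c_i-\alpha)\|\mathbf z\|$.

In both numbered cases $\alpha(\rho+1)<1$. Hence $\mathbf u$ is the fixed point of the contraction $\Phi_i(\mathbf z)=\alpha(s_i-\bar z_i)/(1-\alpha c_i)$, and it lies in every closed box that $\Phi$ maps into itself. In the first case, $[0,H]^n$ with $H=\alpha\rho/(1-\alpha\rho)<1$ is such a box.

In the second case take $[-y,H]^n$ with $H=4(n-1+y)/(n+4)$. Here $1<H\le4$ and $\alpha H<1$. On this box,
\[
\Phi_i\le\frac{\alpha(n-1+y)}{1-\alpha(n-1)}\le H .
\]
If $\Phi_i<0$, then $1\le s_i<H$. Using $c_i\le s_i$ and $\alpha H<1$, we get
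\[
-\Phi_i\le\frac{\alpha(H-s_i)}{1-\alpha s_i}\le\frac{\alpha(H-1)}{1-\alpha}\le\frac{4(H-1)}{5n-4}.
\]
The last expression is at most $y$ if and only if $y(5n^2+16n-32)\ge4(3n-8)$. For $y=1/6$ this is $5n^2-56n+160\ge0$, and for $y=3/(n+8)$ it is $3n^2-16n+160\ge0$. Both quadratics have a negative discriminant.
\end{proof}

The comparison of two nodes rests on an exact formula.

\begin{lemma}\label{L3}
Let $\mathbf x$ solve \eqref{sys} and let $i\ne j$. Put $\delta_k=d_{jk}-d_{ik}$, $\gamma_i=1-\alpha(c_i+p_{ij})$ and $\gamma_j=1-\alpha(c_j+p_{ji})$. With sums taken over $k\notin\{i,j\}$,
\begin{align}
\gamma_j(x_j-x_i)&=\sum\delta_kB_k,\quad\text{where } B_k=1+u_i\Big(\frac1{s_k}+\frac{d_{ij}}{s_is_j}\Big)-\frac{u_k-\bar u_i}{s_j},\label{id1}\\
s_i\gamma_i(x_j-x_i)&=\sum\delta_k\Big(s_i+s_j-u_k-\gamma_jx_j+\frac{s_iu_j}{s_k}\Big).\label{id2}
\end{align}
Moreover, $\gamma_i-\gamma_j=\alpha\sum\delta_k/s_k$.
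\end{lemma}

\begin{proof}
The definitions give $s_j-s_i=\sum\delta_k$ and
\[
c_j-c_i=\sum\delta_k\Big(\frac1{s_k}+\frac{d_{ij}}{s_is_j}\Big),\qquad s_j(\bar u_j-\bar u_i)=\sum\delta_k(u_k-\bar u_i)-d_{ij}(u_j-u_i).
\]
The last assertion follows from the formula for $c_j-c_i$. Subtracting two equations of \eqref{sys} yields
\[
(1-\alpha c_j)(x_j-x_i)=s_j-s_i+(c_j-c_i)u_i-(\bar u_j-\bar u_i),
\]
and substitution proves \eqref{id1}. For \eqref{id2}, exchange $i$ and $j$ in \eqref{id1}, multiply by $-s_i$, and use $\bar u_j+p_{ji}u_j=s_j-\gamma_jx_j$.
\end{proof}

\subsection{Connection to dominance preservation}

Let $\sigma$ be the second smallest distance sum, counted with multiplicity. The condition in \citet[Theorem~2]{Csato2015} is that $\alpha\max_ix_i<\sigma$ and $\alpha<1/\rho$.

\begin{remark}
That condition has to be read together with the parameter range of \citet[Proposition~2]{Csato2015}, in which all eigenvalues of $I+\alpha A$ are positive. Indeed, let all distances be equal and $(n-1)/n<\alpha<1$. Then $I+\alpha A$ is invertible, $\mathbf x=\mathbf s$ and the condition holds, while $\gamma_j<0<B_k$. All of these inequalities survive a small increase of $d_{jk}$, after which \eqref{id1} shows that $DP$ fails.
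\end{remark}

Within this range, the second inequality can be dropped and the first one weakened.

\begin{theorem}\label{T4}
Let $D\in\mathcal N^n$, $n\ge4$. Suppose that all eigenvalues of $I+\alpha A$ are positive, and
\[
\alpha\Big(\max_kx_k-\max\big\{0,\min_kx_k\big\}\Big)<\sigma .
\]
Then $x_i<x_j$ whenever $i$ dominates $j$.
\end{theorem}

\begin{proof}
Let $S$ be the diagonal matrix of distance sums. The matrix $S^{1/2}(I+\alpha A)S^{-1/2}$ is symmetric with positive eigenvalues, so the congruent matrix $(I+\alpha A)S^{-1}$ is positive definite. Its diagonal gives $\alpha c_k<1$ for all $k$, and hence $\alpha<1$. Testing it on the vector with entries $s_i$ at $i$, $-s_j$ at $j$ and zero elsewhere gives $s_i\gamma_i+s_j\gamma_j>0$. Let $i$ dominate $j$. Then $s_j\ge\sigma$ and $\gamma_i>\gamma_j$, so $\gamma_i>0$.

Suppose that some $x_\ell$ is negative. Then $\max_ku_k<\sigma$, so by \eqref{sys} every node with distance sum at least $\sigma$ has a positive value. Thus $\ell$ is the only node with $s_\ell<\sigma$, and $\ell\ne j$. If $\ell=i$, we are done. So in all cases we may assume $x_i,x_j\ge0$.

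Now $\min_ku_k\le\bar u_i\le s_i$ by \eqref{sys}, and the hypothesis gives $u_k<s_i+s_j$ for all $k$. If $\gamma_j\le0$, the claim follows from \eqref{id2}. If $\gamma_j>0$, it is enough by \eqref{id1} to prove $B_k>0$ for all $k\notin\{i,j\}$. We have
\[
s_jB_k\ge\sigma-u_k+\bar u_i+u_is_i/s_k .
\]
If $\bar u_i\ge0$, the right-hand side is positive by the hypothesis.

Let $\bar u_i<0$. Then the node $\ell\neq i$ above exists, $u_k<\sigma$, and $x_i>s_i\ge\sigma$ by \eqref{sys}. Since $\alpha c_\ell\le s_\ell/\sigma$, equation \eqref{sys} also gives
\[
-x_\ell<\frac{\sigma-s_\ell}{1-s_\ell/\sigma}=\sigma<x_i .
\]
Hence $\bar u_i\ge-p_{i\ell}u_i$, and it remains to show $p_{i\ell}s_k/s_i\le1$. This is clear for $k=\ell$. For $k\ne\ell$, sum $d_{i\ell}\le d_{ih}+d_{\ell h}$ over all $h$ and use $s_\ell<s_i$ to get $p_{i\ell}\le2/n\le1/2$. Summing only over $h\ne k$ and using $d_{\ell k}\ge d_{ik}-d_{i\ell}$ gives $(n-2)p_{i\ell}\le2(1-p_{ik})$. So \eqref{basic} yields $p_{i\ell}s_k/s_i\le1/2+2p_{ik}(1-p_{ik})\le1$.
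\end{proof}

Theorem~\ref{T4} still refers to the values of the index. The next conditions do not.

\begin{theorem}\label{T5}
Let $n\ge4$. If $\alpha\le4/(5n)$, generalized distance sum is well defined and satisfies $DP$ on $\mathcal N^n$. On a given network, $\alpha<1/(2\rho)$ is also sufficient.
\end{theorem}

\begin{proof}
Let $\min_ks_k=1$, and let $i$ dominate $j$. In both cases $\alpha(\rho+1)<1$, so $\mathbf x$ is well defined and $\gamma_j>0$. By \eqref{id1}, it suffices to prove $B_k>0$ for every $k\notin\{i,j\}$. If $\alpha<1/(2\rho)$, this holds because all entries of $\mathbf u$ lie in $[0,1)$ by Lemma~\ref{L2}.

Let $\alpha\le4/(5n)$, and let $y$ be as in Lemma~\ref{L2}. Put $q=1-p_{ik}$ and $Q=(s_i-d_{ik})/s_j$. Then $0\le Q\le q\le1$ and $q/s_j=Q/s_i\le Q$. Dominance gives $s_j-d_{jk}\ge s_i-d_{ik}$, so $1-p_{jk}\ge Q$ as well. Therefore $c_k\le n-1-2Q$, and \eqref{sys} implies
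\[
u_k\le\frac{\alpha(s_k+y)}{1-\alpha(n-1-2Q)}\le\frac{4(s_k+y)}{n+4+8Q}.
\]
We also have
\[
u_k-\bar u_i=\sum_{\ell\ne k}p_{i\ell}(u_k-u_\ell)\le q(u_k+y),\qquad \frac{qs_k}{s_j}\le Q\big(n-1-(n-2)Q\big),\qquad\frac{d_{ij}}{s_is_j}\le Q,
\]
where the second inequality uses \eqref{basic} and the third uses $d_{ij}\le s_i-d_{ik}$. Together,
\[
B_k\ge1-y(1+2Q)-\frac{4Q\big(n-1-(n-2)Q+y\big)}{n+4+8Q}.
\]
Substitute $t=2Q-1\in[-1,1]$. Using first $y(n+8)\le3$, and then $y\le1/6$ and $n\ge4$,
\begin{align*}
(n+4+8Q)B_k&\ge(n-2)t^2+8+2t-2y(1+t)-y(2+t)(n+8+4t)\\
&\ge(n-2-4y)t^2-(1+10y)t+2-2y\\
&\ge\tfrac43t^2-\tfrac83|t|+\tfrac53=\tfrac43(1-|t|)^2+\tfrac13>0.\qedhere
\end{align*}
\end{proof}

\subsection{Connection to positive responsiveness}

The following result answers the question at the end of \citet[Subsection~3.2]{Csato2015}.

\begin{theorem}\label{T6}
Let $n\ge4$, and let $D'\in\mathcal N^n$ arise from $D\in\mathcal N^n$ by increasing $d_{jk}$. Suppose that
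\[
\alpha\le\frac1{6\max\{\rho(D),\rho(D')\}}\qquad\text{or}\qquad\alpha\le\frac4{5n}-\frac{250}{n^2}.
\]
Then $x_j-x_i$ is strictly larger in $D'$ than in $D$ for every $i\notin\{j,k\}$. In particular, $PRD$ holds on $\mathcal N^n$ if $\alpha\le\max\{1/(6(n-1)),\,4/(5n)-250/n^2\}$.
\end{theorem}

\begin{proof}
The segment from $D$ to $D'$ consists of networks. On it $\rho\le\max\{\rho(D),\rho(D')\}$, since the largest distance sum is convex and the smallest is concave. So $\mathbf x$ is differentiable there by Lemma~\ref{L2}. Let $\mathbf z$ be its derivative with respect to $d_{jk}$. We show $z_j>z_i$ at every point of the segment. As $\mathbf z$ is scale invariant, assume that $\min_\ell s_\ell=1$ at that point.

Differentiating \eqref{sys} gives $(I+\alpha A)\mathbf z=\mathbf b$, where
\[
b_j=1+\frac{u_j(1-p_{kj})}{s_k}-\frac{u_k-\bar u_j}{s_j},\qquad b_\ell=-u_\ell\Big(\frac{p_{j\ell}}{s_j}+\frac{p_{k\ell}}{s_k}\Big)\quad(\ell\notin\{j,k\}),
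\]
and $b_k$ is obtained from $b_j$ by exchanging $j$ and $k$. With $E=\alpha\|\mathbf z\|$,
\begin{equation}\label{zz}
(1-\alpha c_j)z_j\ge b_j-E,\qquad(1-\alpha c_i)z_i\le b_i+E.
\end{equation}

Let $\alpha\rho\le1/6$. By Lemma~\ref{L2}, $0\le u_\ell\le1/5$ for all $\ell$. Hence $b_j\ge4/5$, $b_i\le0$ and $\|\mathbf b\|\le7/5$. The same lemma gives $E\le\frac16\cdot\frac75\cdot\frac32=\frac7{20}$. By \eqref{zz}, $z_j\ge\frac9{20}>\frac65\cdot\frac7{20}\ge z_i$.

Now let $a=\alpha n\le4/5-250/n$. By Lemma~\ref{L2}, $-y\le u_\ell\le4$ for all $\ell$, where $y\le3/n$. Hence $\|\mathbf b\|\le10$, $E\le40/n$ and $b_i\le6/n$. As $1-\alpha c_i\ge1/5$, we get $z_i\le230/n$.

Put $q=1-p_{jk}$. Then $u_k-\bar u_j\le q(u_k+y)$ and $u_k\le\alpha(s_k+y)/(1-a)$. By \eqref{basic},
\[
\frac{q(s_k+y)}{s_j}\le q\big(n-1-(n-2)q\big)+y\le\frac{(n-1)^2}{4(n-2)}+\frac16\le\frac n4+\frac12 .
\]
It follows that
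\[
b_j\ge1-2y-\frac a{4(1-a)}-\frac2n\ge\frac{4-5a}{4(1-a)}-\frac8n\ge\frac{304}n .
\]
So $z_j\ge264/n>z_i$ by \eqref{zz}. The final assertion uses $\rho\le n-1$.
\end{proof}

\subsection{An extremal example}

The worst case is a tight cluster with one remote node and two slightly displaced ones.

\begin{example}\label{E2}
Take the star with radius $1$ at $k$, radius $1/n$ at $i$ and $j$, and radius $1/n^2$ elsewhere. Let $\alpha=a/n$ with $0<a\le9/10$. All estimates below are uniform in $a$ as $n\to\infty$.

We have $s_k=n+O(1)$ and $s_i=s_j=2+O(1/n)$, while the other distance sums are $1+O(1/n)$. Consequently, $c_k=n+O(1)$ and $p_{ik}=1/2+O(1/n)$. Lemma~\ref{L2} gives $\|\mathbf u\|=O(1)$. Then \eqref{sys} yields $u_\ell=O(1/n)$ for $\ell\ne k$, and $u_k=a/(1-a)+O(1/n)$. Hence $\bar u_i=u_k/2+O(1/n)$ and
\[
B_k=1-\frac{u_k}4+O\Big(\frac1n\Big)=\frac{4-5a}{4(1-a)}+O\Big(\frac1n\Big).
\]
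So there is an absolute constant $C$ such that $B_k<0$ whenever $4/5+C/n\le a\le9/10$.

Fix such an $a$. The network is strict, and $x_i=x_j$ by symmetry. Increase $d_{jk}$ so little that the triangle inequality and $B_k<0$ persist. Now $i$ dominates $j$, but $x_j<x_i$ by \eqref{id1}, since $\gamma_j\ge1-a>0$. Both $DP$ and $PRD$ are violated.
\end{example}

\begin{corollary}
For $X\in\{DP,PRD\}$, let $\alpha_X(n)$ be the supremum of those $\alpha_0$ for which generalized distance sum is well defined and satisfies $X$ on $\mathcal N^n$ for all $0<\alpha<\alpha_0$. Then $\alpha_{DP}(n)\ge4/(5n)$ for all $n\ge4$, and
\[
\alpha_{DP}(n)=\frac4{5n}+O(n^{-2}),\qquad\alpha_{PRD}(n)=\frac4{5n}+O(n^{-2}).
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{T5} and \ref{T6} with Example~\ref{E2}.
\end{proof}

\begin{remark}
In Example~\ref{E2}, the earlier condition $\alpha\max_\ell x_\ell<\sigma$ requires $a/(1-a)<1+O(1/n)$. As a guarantee for all networks, it therefore stops at $(1/2+o(1))/n$.
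\end{remark}

\section{Concluding remarks}\label{S4}

The triangle inequality affects the two indices in opposite ways. For distance sum it blocks the transfers on which $IDD$ operates, so the original axioms determine the ranking on $\mathcal N^n_R$ only if $R\le2$. Positive responsiveness with continuity, independence of fixed costs, or sum invariance leads to a characterization on all networks. For generalized distance sum it limits the influence of a single remote node, and this produces the constant $4/5$.

Some questions are left open. The thresholds $\alpha_{DP}(n)$ and $\alpha_{PRD}(n)$ have been found only up to an error of order $n^{-2}$. The constant $250$ in Theorem~\ref{T6} is crude, so the corresponding bound is useful only for large networks, and we do not know whether $\alpha\le4/(5n)$ always implies $PRD$. Nor have we axiomatized generalized distance sum.

\end{document}
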